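\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\sn}{\sigma_{\mathrm{on}}}
\newcommand{\deff}{d^{\mathrm{eff}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddc}{\mathrm{dd}^c}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathsf{p}}
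\newcommand{\qq}{\mathsf{q}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Time-Uniform Error Bounds for Gaussian Process Regression
with Application to Safe Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety guarantees for Gaussian process models rest on error bounds of the form
$|f-\mu_N|\leq\sqrt{\beta_N}\sigma_N$, where $f$ is a sample from the prior and
$\mu_N$, $\sigma_N$ are the posterior mean and standard deviation. When such a
bound has to hold on a continuous domain and for all numbers of observations $N$
at once, existing results need a factor $\beta_N$ of order $\log N$. This article
shows that the correct factor is $\beta_N\sim2\log\Gamma_N$, where $\Gamma_N$ is
the information gain of the data actually collected. For the squared exponential
kernel, we prove an explicit bound of this size for arbitrary adaptive sampling,
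so that $\beta_N\leq(2(d+1)+o(1))\log\log N$ in dimension $d$. We also prove that
no kernel and no sampling rule admits a smaller leading term. Together, these
results give an exact law of the iterated logarithm for every sampling rule. For
Mat\'ern kernels, the same law holds whenever $\Gamma_N$ grows faster than every
power of $\log N$. For both kernel families we obtain the exact worst-case
constants, at a fixed $N$ as well as uniformly in $N$, and we apply the bounds to
tracking control with model updates.
\end{abstract}

\section{Introduction}
A learned model can be used in a safety-critical control loop only if its error
is bounded on the whole region that the system may visit. Gaussian process (GP)
regression is attractive for this purpose, because its posterior standard
deviation $\sigma_N(\cdot)$ indicates where the posterior mean $\mu_N(\cdot)$ can
be trusted. \citet{Lederer2021} turn this indication into a guarantee. Their main
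theorem states that a sample $f(\cdot)$ of the prior satisfies
\begin{align}
P\Big(|f(\x)-\mu_N(\x)|\leq\sqrt{\beta(\tau)}\sigma_N(\x)+\gamma(\tau),
~\forall\x\in\X\Big)\geq1-\delta
\label{eq:source}
\end{align}
for a given number $N$ of observations. Here,
$\beta(\tau)=2\log(|\X_\tau|/\delta)$ for a $\tau$-net $\X_\tau$ of the domain,
and the offset $\gamma(\tau)$ involves Lipschitz constants of $f(\cdot)$ and of
the posterior. They conclude that the error is almost surely at most of order
$\sqrt{\log N}\max_{\x}\sigma_N(\x)$.

The logarithm has two origins. The net must be refined as $N$ grows, and a model
that is updated repeatedly requires a union bound over $N$. For the squared
exponential kernel, \citet{Zheng2026} recently removed the first one by showing
that a factor of order $\log\log N$ suffices at a single $N$. As noted in that
work, the union bound over $N$ brings the order $\log N$ back. This leaves open
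how wide a band must be in order to contain $f(\cdot)$ at all times, what the
leading constants are, and which property of the data determines them.

\subsection{Contribution}
We answer these questions in terms of the information gain $\Gamma_N$ of the
collected data. Our main result concerns the squared exponential kernel and an
arbitrary adaptive sampling rule. It gives an explicit factor $\beta_N$ with
\begin{gather*}
P\Big(|f(\x)-\mu_N(\x)|\leq\sqrt{\beta_N}\sigma_N(\x),
~\forall\x\in\X,~\forall N\geq0\Big)\geq1-\delta,\\
\beta_N=2\log\frac{\Gamma_N}{\delta}
+\Ord\Big(\log\log\frac{\Gamma_N}{\delta}\Big)
\end{gather*}
(Corollary~\ref{cor:bounds}). The bound has no offset, needs no Lipschitz
constant of $f(\cdot)$, and reduces the factor from $\log N$ to $\log\log N$
simultaneously for all $N$. Its leading term is exact for each individual
sampling rule, since
\begin{align}
\limsup_{N\to\infty}~\max_{\x\in\X}
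\frac{|f(\x)-\mu_N(\x)|}{\sigma_N(\x)\sqrt{2\log\Gamma_N}}=1\quad\text{a.s.}
\label{eq:lil}
\end{align}
(Theorem~\ref{th:lil}). The derivation has three steps. First, we count the
essentially different standardized errors over all locations and times, and show
that their number is at most linear in $\Gamma_N$. Second, we convert any such
count into an error bound that remains valid under adaptive sampling. Third, we
prove the lower bound in \eqref{eq:lil} for general kernels. We also treat
Mat\'ern and general Lipschitz kernels, determine the exact constants behind the
orders found by \citet{Zheng2026}, and derive a tracking guarantee for
controllers that switch between models.

\subsection{Structure of this article}
Section~\ref{sec:background} collects the background and discusses earlier work.
Section~\ref{sec:packing} bounds the packing numbers of the posterior. The error
bound and its optimality are the subject of Section~\ref{sec:error}.
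Section~\ref{sec:control} contains the application to control, and
Section~\ref{sec:conclusion} concludes. All proofs are deferred to the appendix.

\subsection{Notation}
Bold symbols stand for vectors and matrices, $\|\cdot\|$ is the Euclidean or
Hilbert space norm, and $\preceq$ is the order of self-adjoint operators. Inner
products are linear in their first argument. We write $[N]=\{0,\ldots,N\}$ and
$a_+=\max\{a,0\}$. The relation $a_N\sim b_N$ means $a_N/b_N\to1$, and
$a_N\asymp b_N$ means that this ratio eventually stays between two positive
constants. The symbols $c,C$ denote positive constants that may change from line
to line. They depend on the kernel, the domain and the noise variance, but not on
$N$, on the data or on the parameters $\epsilon$ and $\delta$.

\section{Related Work and Background}
\label{sec:background}

\subsection{Gaussian Process Regression}
Throughout, $\X\subset\R^d$ is compact and $k(\cdot,\cdot)$ is a continuous kernel
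with $0<\underline{k}\leq k(\x,\x)\leq\bar{k}$ on $\X$. Consider inputs
$\x^{(1)},\ldots,\x^{(N)}\in\X$, outputs $\bm{y}_N=[y^{(1)}\cdots y^{(N)}]^T$ and
a noise variance $\sn^2>0$. With the kernel matrix $\bm{K}_N$ and the vector
$\bm{k}_N(\x)$ with entries $k(\x,\x^{(i)})$, the posterior is described by
\citep{Rasmussen2006}
\begin{align*}
\mu_N(\x)&=\bm{k}_N^T(\x)(\bm{K}_N+\sn^2\bm{I}_N)^{-1}\bm{y}_N,\\
k_N(\x,\x')&=k(\x,\x')-\bm{k}_N^T(\x)(\bm{K}_N+\sn^2\bm{I}_N)^{-1}\bm{k}_N(\x'),
\qquad\sigma_N^2(\x)=k_N(\x,\x),
\end{align*}
where $\mu_0=0$ and $k_0=k$. The squared exponential kernel is
\begin{align}
k(\x,\x')=\sigma_f^2\exp\Big(-\sum_{i=1}^d\frac{(x_i-x_i')^2}{2l_i^2}\Big).
\label{eq:se}
\end{align}
By a Mat\'ern kernel with smoothness $\nu>0$ we mean any stationary kernel whose
spectral density lies between two positive multiples of
$(1+\|\bm{\xi}\|^2)^{-\nu-d/2}$.

\subsection{Information Gain of Gaussian Processes}
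The information gain and the effective dimension of the inputs are
\begin{align*}
\Gamma_N=\tfrac12\log\det\big(\bm{I}_N+\sn^{-2}\bm{K}_N\big),\qquad
\deff_N=\tr\big(\bm{K}_N(\bm{K}_N+\sn^2\bm{I}_N)^{-1}\big).
\end{align*}
No maximization over inputs is involved, so $\Gamma_N$ can be read off the
Cholesky factor that is computed for prediction anyway. Since
$\det(\bm{I}+\bm{M})\geq1+\tr\bm{M}$ for $\bm{M}\succeq0$, every input sequence
satisfies
\begin{align}
\Gamma_N\geq\tfrac12\log\big(1+N\underline{k}/\sn^2\big)\to\infty.
\label{eq:gainlow}
\end{align}
If $\X$ has non-empty interior, \citet[Table~1, Remarks~1 and~2]{Janz2026} show
that the maxima over all choices of $N$ inputs satisfy
\begin{align}
\max\Gamma_N&\asymp\frac{(\log N)^{d+1}}{(\log\log N)^d},&
\max\deff_N&\asymp\frac{(\log N)^{d}}{(\log\log N)^d}&&\text{(squared exponential)},
\label{eq:gainse}\\
\max\Gamma_N&\asymp N^{\frac{d}{2\nu+d}},&
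\max\deff_N&\asymp N^{\frac{d}{2\nu+d}}&&\text{(Mat\'ern)}.
\label{eq:gainmat}
\end{align}
The upper bounds extend to every compact $\X$ by inclusion. Maximum variance
sampling, i.e., $\x^{(N+1)}\in\arg\max_{\x}\sigma_N(\x)$, attains at least the
fraction $1-1/\ee$ of $\max\Gamma_N$ for every $N$ \citep{Srinivas2012}.

\subsection{Error Bounds of Gaussian Process Regression}
For functions of bounded norm in the reproducing kernel Hilbert space (RKHS),
time-uniform bounds hold with a factor $\beta_N$ that is linear in the information
gain \citep{Abbasi2011,Chowdhury2017}. In the worst case over kernels, this
dependence cannot be avoided under adaptive sampling \citep{Hu2026}.

For samples from the prior, discretization combined with a union bound goes back
to \citet{Srinivas2012} and underlies the bounds of
\citet{Lederer2019,Lederer2021,Lederer2023}. Chaining has been used as an
alternative. \citet{Tuo2020} obtain an offset-free band for noise-free data, valid
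at a stopping time, whose width is of order
$\sigma_N(\x)\sqrt{\log(\ee\sigma_f/\sigma_N(\x))}$. \citet{Liu2025} apply
chaining in the metric of the prior. The closest work is that of
\citet[Theorem~3.2, Corollary~3.3]{Zheng2026}, who studies the standardized error
$(f-\mu_N)/\sigma_N$ at a fixed $N$. There, the worst-case factor is shown to have
the order $\log\log N$ for the squared exponential kernel and $\log N$ for
Mat\'ern kernels, with unspecified constants. The upper bound for the squared
exponential kernel relies on a polynomial approximation of the features.

For a single scalar parameter, time-uniform bounds of iterated logarithm type are
classical; see \citet{Howard2021}. We borrow their use of Ville's inequality over
successive epochs. On a continuous domain, the difficulty is that the epochs
differ from point to point and are determined by the data.

\section{Bounding the Packing Numbers of the Posterior}
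\label{sec:packing}
This section is deterministic, and its results hold for every input sequence.

\subsection{Packing in Space and Time}
If the inputs are fixed in advance, the errors $f(\x)-\mu_s(\x)$ and
$f(\x')-\mu_t(\x')$ have the correlation
\begin{align*}
r\big((\x,s),(\x',t)\big)=\frac{k_{\max\{s,t\}}(\x,\x')}{\sigma_s(\x)\sigma_t(\x')}.
\end{align*}
For adaptively chosen inputs, we use the same formula as a definition. The function
$D=\sqrt{1-r^2}$ is a pseudo-metric on pairs of locations and times
(Lemma~\ref{lem:metric}).

\begin{definition}
For a finite set of times $\T$ and $\epsilon>0$, the packing number
$M(\epsilon,\T)$ is the largest cardinality of a subset of $\X\times\T$ whose
elements have pairwise distances $D>\epsilon$.
\end{definition}

\subsection{Packing Bounds based on the Information Gain}
The following theorem is the core of this article.

\begin{theorem}
\label{th:packse}
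Consider the squared exponential kernel \eqref{eq:se}. Let $\X$ be contained in an
axis-parallel box with edge lengths $\theta_1,\ldots,\theta_d$, and set
$V=\prod_{i=1}^d(1+\theta_i/l_i)$ and $c_d=10^{d+1}(d+4)!$. Then, for all $N\geq0$
and $\epsilon\in(0,1]$,
\begin{align}
M(\epsilon,[N])&\leq c_d\,(V+\Gamma_N)\,\epsilon^{-2d-2},\label{eq:packall}\\
M(\epsilon,\{N\})&\leq C\,(1+\Gamma_N)^{\frac{d}{d+1}}\,\epsilon^{-2d}.
\label{eq:packone}
\end{align}
\end{theorem}

At a fixed resolution, each new standardized error thus costs a fixed amount of
information, however irregularly the inputs are placed. The proof extends the
posterior variance to $\Cx^d$, where its logarithm is plurisubharmonic. Every
element of a packing then occupies a definite volume in space and time. The total
volume is a Monge--Amp\`ere energy, which we bound by $\Gamma_N$. For less regular
kernels, a local argument gives the following result.

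\begin{theorem}
\label{th:packgen}
Let $N\geq0$ and $\epsilon\in(0,1]$. For a Mat\'ern kernel with smoothness $\nu$,
\begin{align}
M(\epsilon,[N])\leq C(1+\Gamma_N)\log^2(N+2)\,\epsilon^{-m},\qquad
m=\binom{\lfloor\nu\rfloor+d}{d}+2+\frac{d}{\nu}.
\label{eq:packmat}
\end{align}
For any Lipschitz continuous kernel,
\begin{align}
M(\epsilon,[N])\leq C(N+1)^d\log(N+2)\,\epsilon^{-2d-3}.
\label{eq:packlip}
\end{align}
\end{theorem}

\section{Probabilistic Time-Uniform Error Bound}
\label{sec:error}
We state the probabilistic model in Section~\ref{subsec:model}, derive the error
bound in Section~\ref{subsec:bound}, and show in Section~\ref{subsec:asym} that
its leading term cannot be improved.

\subsection{Sample Functions and Adaptive Sampling}
\label{subsec:model}
The assumptions on the function and the noise follow \citet{Lederer2021}. In
addition, we let each input depend on the earlier data.

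\begin{assumption}
\label{ass:prior}
The function $f(\cdot)$ has the law $\mathcal{GP}(0,k)$ and continuous paths
on $\X$.
\end{assumption}

\begin{assumption}
\label{ass:data}
The outputs are $y^{(i)}=f(\x^{(i)})+\varepsilon^{(i)}$ with i.i.d.\ noise
$\varepsilon^{(i)}\sim\mathcal{N}(0,\sn^2)$ independent of $f(\cdot)$. The input
$\x^{(N+1)}$ is measurable with respect to the $\sigma$-algebra $\F_N$ generated
by the first $N$ data pairs and a random seed, which is independent of $f(\cdot)$
and of the noise.
\end{assumption}

This covers fixed and random designs, active learning and Bayesian optimization.
Given the seed, the inputs are functions of earlier outputs, so the likelihood of
$f(\cdot)$ is the same as for fixed inputs. Hence, the conditional law of
$f(\cdot)$ given $\F_N$ is $\mathcal{GP}(\mu_N,k_N)$. Both assumptions are in
force from now on. We write
\begin{align*}
W(\x,N)=\frac{f(\x)-\mu_N(\x)}{\sigma_N(\x)},\qquad Z_N=\max_{\x\in\X}|W(\x,N)|,
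\end{align*}
so that $Z_N^2$ is the smallest factor $\beta$ for which the band
$\mu_N\pm\sqrt{\beta}\sigma_N$ contains $f(\cdot)$.

\subsection{Uniform Error Bound based on Packing Numbers}
\label{subsec:bound}
Under adaptive sampling, the errors at different times need not be jointly
Gaussian, and the packing numbers are random. The next theorem shows that the
packing numbers of the realized inputs nevertheless control the error.

\begin{theorem}
\label{th:chain}
Fix a set of times $\T\subseteq\{0,1,2,\ldots\}$, $m>0$ and $\delta\in(0,1)$.
Suppose that, for every $N\in\T$, a function $B_N\geq1$ of the first $N$ inputs
satisfies
\begin{align*}
M(\epsilon,\T\cap[N])\leq B_N\epsilon^{-m}\qquad\forall\epsilon\in(0,1].
\end{align*}
Define
\begin{align}
L_N=\log\frac{12B_N(1+\log B_N)^2}{\delta},\qquad
\beta_N=2\Big(1+\frac{1}{L_N}\Big)^2\big(L_N+(2m+1)\log(10L_N)\big).
\label{eq:beta}
\end{align}
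Then,
\begin{align}
P\Big(|f(\x)-\mu_N(\x)|\leq\sqrt{\beta_N}\sigma_N(\x),
~\forall\x\in\X,~\forall N\in\T\Big)\geq1-\delta.
\label{eq:bound}
\end{align}
\end{theorem}

For fixed $m$, we have $\beta_N=2\log(B_N/\delta)+\Ord(\log\log(B_N/\delta))$ as
$B_N/\delta\to\infty$. Inserting the results of Section~\ref{sec:packing} gives
our main error bound.

\begin{corollary}
\label{cor:bounds}
For the squared exponential kernel, \eqref{eq:bound} holds simultaneously for all
$N\geq0$ with $B_N=c_d(V+\Gamma_N)$ and $m=2d+2$ in \eqref{eq:beta}, so that
\begin{align*}
\beta_N=2\log\frac{\Gamma_N}{\delta}+\Ord\Big(\log\log\frac{\Gamma_N}{\delta}\Big).
\end{align*}
It holds simultaneously for all $N\geq0$ with
$\beta_N\sim2\log(\Gamma_N\log^2(N)/\delta)$ for Mat\'ern kernels, and with
$\beta_N\sim2\log(N^d/\delta)$ for arbitrary Lipschitz continuous kernels.
\end{corollary}

For the squared exponential kernel, $\beta_N$ is an explicit function of
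$\delta$, the size of the domain in length scales, and one determinant. For general
Lipschitz kernels, we retain the order $\log N$ of \citet{Lederer2021}, but the
offset and the Lipschitz constant of $f(\cdot)$ disappear.

\begin{remark}
The constant $c_d$ and the lower order terms in \eqref{eq:beta} are not optimized.
For a single data set of moderate size, \eqref{eq:source} can be numerically
smaller than \eqref{eq:bound}.
\end{remark}

\subsection{Analysis of Asymptotic Behavior}
\label{subsec:asym}
The information gain also bounds the required factor from below. This needs no
structure of the kernel beyond the standing assumptions.

\begin{theorem}
\label{th:lower}
For every kernel and every sampling rule,
\begin{align}
\limsup_{N\to\infty}\frac{Z_N^2}{2\log\Gamma_N}\geq1\quad\text{a.s.}
\label{eq:lowerall}
\end{align}
Moreover, if $N$ deterministic inputs are chosen for each $N$ such that
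$\deff_N\to\infty$, then
\begin{align}
\lim_{N\to\infty}P\big(Z_N^2\geq2\vartheta\log\deff_N\big)=1
\qquad\forall\vartheta\in(0,1).
\label{eq:lowerone}
\end{align}
\end{theorem}

Any band with $\beta_N\leq2\vartheta\log\Gamma_N$ for some $\vartheta<1$ is
therefore violated infinitely often. Combining the upper and lower bounds yields a
law of the iterated logarithm.

\begin{theorem}
\label{th:lil}
For the squared exponential kernel and every sampling rule,
\begin{align*}
\limsup_{N\to\infty}\frac{Z_N^2}{2\log\Gamma_N}=1\quad\text{a.s.}
\end{align*}
For a Mat\'ern kernel and every sampling rule, this upper limit lies in $[1,3]$
a.s., and it equals $1$ a.s.\ on the event that
$\log\Gamma_N/\log\log N\to\infty$.
\end{theorem}

If $\X$ is a single point, then $\Gamma_N\sim\frac12\log N$, and the theorem
reduces to the classical law for Gaussian sums. Maximizing over the sampling rule
expresses the results in terms of $N$ alone.

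\begin{corollary}
\label{cor:worst}
Let $\X$ have non-empty interior and fix $\delta\in(0,1)$. Let $\beta_N^*$ be the
smallest number such that $P(Z_N^2\leq\beta_N^*)\geq1-\delta$ for every sampling
rule. Then,
\begin{align*}
\beta_N^*&\sim2d\log\log N,&
\limsup_{N\to\infty}\frac{Z_N^2}{\log\log N}&\leq2(d+1)&&\text{(squared exponential)},\\
\beta_N^*&\sim\frac{2d}{2\nu+d}\log N,&
\limsup_{N\to\infty}\frac{Z_N^2}{\log N}&\leq\frac{2d}{2\nu+d}&&\text{(Mat\'ern)}.
\end{align*}
The inequalities hold a.s.\ for every sampling rule, with equality for maximum
variance sampling.
\end{corollary}

\begin{table}[t]
\centering
\small
\begin{tabular}{llccc}
\toprule
Kernel&Validity&\citet{Lederer2021}&\citet{Zheng2026}&This article\\
\midrule
Squared exp.&one $N$&$\Ord(\log N)$&$\asymp\log\log N$&$\sim2d\log\log N$\\
Squared exp.&all $N$&$\Ord(\log N)$&$\Ord(\log N)$&$\sim2(d+1)\log\log N$\\
Mat\'ern&one or all $N$&$\Ord(\log N)$&$\asymp\log N$&$\sim\frac{2d}{2\nu+d}\log N$\\
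\bottomrule
\end{tabular}
\caption{Worst-case growth of the factor $\beta_N$ for fixed $\delta$. The results
of \citet{Lederer2021} include an offset and require a sufficiently smooth kernel.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares these rates with earlier ones. For the squared
exponential kernel, uniformity in time costs exactly one additional dimension. In
particular, if $\max_{\x}\sigma_N(\x)\in\Ord(1/\alpha(N))$ for some function
$\alpha(\cdot)$, then
\begin{align*}
\max_{\x\in\X}|f(\x)-\mu_N(\x)|\in\Ord\Big(\frac{\sqrt{\log\log N}}{\alpha(N)}\Big)
\quad\text{a.s.},
\end{align*}
whereas \citet{Lederer2021} obtain $\sqrt{\log N}$ in the numerator. At a single
$N$, we claim sharpness only in the worst case, since strongly clustered inputs
admit a bounded factor \citep[Proposition~3.4]{Zheng2026}.

\section{Safety Guarantees for Control with Model Updates}
\label{sec:control}

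\subsection{Tracking Control Design}
As in \citet{Lederer2021}, consider the system
$\dot{x}_1=x_2,\ldots,\dot{x}_{d-1}=x_d$, $\dot{x}_d=f(\x)+u$. Let
$\x_{\mathrm{ref}}$ consist of a smooth reference signal $x_{\mathrm{ref}}$ and
its first $d-1$ derivatives, and let $\bm{e}=\x-\x_{\mathrm{ref}}$. At time $t$,
the controller uses the model with index $N(t)$, where $N(\cdot)$ is any
non-decreasing schedule. The feedback linearizing law
$u=-\mu_{N(t)}(\x)+x_{\mathrm{ref}}^{(d)}-\bm{\kappa}^T\bm{e}$ leads to
\begin{align}
\dot{\bm{e}}=\bm{A}\bm{e}+\bm{b}\big(f(\x)-\mu_{N(t)}(\x)\big),
\label{eq:loop}
\end{align}
where $\bm{b}=[0\cdots0~1]^T$ and the gains $\bm{\kappa}$ are chosen such that the
companion matrix $\bm{A}$ is Hurwitz.

\subsection{Probabilistic Stability Analysis}
Because \eqref{eq:bound} covers all models on one event, the schedule may depend
on the state, and hence on $f(\cdot)$, in an arbitrary way.

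\begin{corollary}
\label{cor:control}
Take $\beta_N$ from Corollary~\ref{cor:bounds} and define
\begin{align*}
\bar{e}(t)=\|\ee^{\bm{A}t}\bm{e}(0)\|+\int_0^t\|\ee^{\bm{A}(t-s)}\bm{b}\|
\sqrt{\beta_{N(s)}}\max_{\x\in\X}\sigma_{N(s)}(\x)\,\dd s.
\end{align*}
With probability at least $1-\delta$, the following holds for all schedules,
references and initial states. If the closed ball with center
$\x_{\mathrm{ref}}(t)$ and radius $\bar{e}(t)$ lies in the interior of $\X$ for
all $t\geq0$, then every solution of \eqref{eq:loop} keeps the state in $\X$ and
satisfies $\|\bm{e}(t)\|\leq\bar{e}(t)$. For the squared exponential kernel,
$\bar{e}(t)\to0$ whenever $N(t)\to\infty$ and
$\max_{\x}\sigma_N^2(\x)\log\log N\to0$.
\end{corollary}

\begin{remark}
The training inputs must satisfy Assumption~\ref{ass:data}, as is the case when
the learner selects the operating points at which $f(\cdot)$ is measured. Exact
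states of a closed-loop trajectory carry additional information about $f(\cdot)$,
and their use as training inputs is not covered.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
A band that contains a GP sample function at all locations and all times needs a
factor of asymptotically at least $2\log\Gamma_N$ along a subsequence of times.
For the squared exponential kernel, this factor is sufficient under every adaptive
sampling rule, which replaces $\log N$ by $\log\log N$ in time-uniform error
bounds and in the resulting tracking guarantees. For Mat\'ern kernels, the
worst-case constant is determined exactly, while a gap of at most a factor of three
remains for rules with very small information gain. Closing this gap and finding
the sharp lower order terms are open problems.

\appendix

\section{Proofs for the Packing Bounds}

\subsection{Feature Space Representation}
Let $\phi:\X\to\Hs$ be a feature map, i.e.,
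$k(\x,\x')=\langle\phi(\x),\phi(\x')\rangle$, and define
\begin{align*}
\Sigma_t=\Big(I+\sn^{-2}\sum_{i=1}^t\phi(\x^{(i)})\phi(\x^{(i)})^*\Big)^{-1},
\qquad\Lambda_t=\log\big(1+t\bar{k}/\sn^2\big).
\end{align*}
The Woodbury identity gives $k_t(\x,\x')=\langle\Sigma_t\phi(\x),\phi(\x')\rangle$.
The operators $\Sigma_t$ are non-increasing in $t$, and $\Sigma_t^{-1}-I$ has the
same non-zero eigenvalues as $\sn^{-2}\bm{K}_t$. Therefore,
\begin{align}
\ee^{-\Lambda_t}I\preceq\Sigma_t\preceq I,\qquad
\tr(-\log\Sigma_t)=2\Gamma_t,\qquad\tr(I-\Sigma_t)=\deff_t.
\label{eq:operators}
\end{align}
In particular, $\sigma_t^2(\x)\geq\underline{k}\ee^{-\Lambda_t}>0$.

\begin{lemma}
\label{lem:metric}
Let $(\Sigma_t)$ be a non-increasing family of positive invertible operators on a
real or complex Hilbert space, indexed by real numbers. For $v,w\neq0$, let
\begin{align*}
r\big((v,s),(w,t)\big)=\frac{\langle\Sigma_{\max\{s,t\}}v,w\rangle}
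{\sqrt{\langle\Sigma_sv,v\rangle\langle\Sigma_tw,w\rangle}}.
\end{align*}
Then, $|r|\leq1$, and $D=\sqrt{1-|r|^2}$ is a pseudo-metric. Furthermore,
\begin{align}
D\big((v,t),(w,t)\big)\leq\|\Sigma_t^{1/2}(v-w)\|\big/\|\Sigma_t^{1/2}v\|.
\label{eq:sine}
\end{align}
\end{lemma}
\begin{proof}
If $s,t$ belong to a set $\{t_1<\cdots<t_n\}$, then
\begin{align*}
\Sigma_{\max\{s,t\}}=\Sigma_{t_n}+\sum_{i<n}\mathbf{1}\{s\leq t_i\}
\mathbf{1}\{t\leq t_i\}(\Sigma_{t_i}-\Sigma_{t_{i+1}}).
\end{align*}
Thus, $r$ is a positive semidefinite kernel with unit diagonal, i.e., an inner
product of unit vectors. The Hilbert--Schmidt distance between the orthogonal
projections onto two such vectors is $\sqrt2D$, which gives the triangle
inequality. The left side of \eqref{eq:sine} is the distance of the unit vector
$\Sigma_t^{1/2}v/\|\Sigma_t^{1/2}v\|$ from the line through $\Sigma_t^{1/2}w$,
which implies the last claim.
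\end{proof}

\subsection{Squared Exponential Kernel}
Rescaling the coordinates and the outputs changes neither $r$ nor $\Gamma_N$, so
we assume $l_i=\sigma_f=1$. For $\z\in\Cx^d$, define vectors in the complex
$\ell^2$ space over the multi-indices $\bm{\alpha}$ by
\begin{align*}
F(\z)=\big(\z^{\bm{\alpha}}/\sqrt{\bm{\alpha}!}\big)_{\bm{\alpha}},\qquad
\phi(\z)=\ee^{-\|\z\|^2/2}F(\z).
\end{align*}
The map $F$ is holomorphic, $\phi$ restricts to a feature map of $k$ on $\R^d$, and
$|\langle\phi(\z),\phi(\z')\rangle|^2=\ee^{-\|\z-\z'\|^2}$. We use
$\dd^c=\frac{\ii}{4\pi}(\bar\partial-\partial)$, so that
$\ddc=\frac{\ii}{2\pi}\partial\bar\partial$, and set $\omega=\ddc\|\z\|^2$. Then,
$\omega^d$ is $d!\,\pi^{-d}$ times the Lebesgue measure, and the orthogonality of
monomials yields
\begin{align}
\int_{\Cx^d}|\langle\phi(\z),v\rangle|^2\,\omega^d=d!\,\|v\|^2.
\label{eq:balanced}
\end{align}
We use two standard facts. If $G$ is a holomorphic map into a Hilbert space, then
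$\ddc\log\|G\|^2\geq0$ where $G\neq0$. Moreover, a top degree wedge product of
non-negative $(1,1)$-forms is a non-negative measure.

Interpolate $\Sigma_s$ linearly between the integers in the interval $[0,N]$.
Lemma~\ref{lem:metric} with $v=\phi(\z)$ extends $r$ and $D$ to
$\Cx^d\times[0,N]$. Define
\begin{align*}
\varphi_s(\z)=-\log\langle\Sigma_s\phi(\z),\phi(\z)\rangle,\qquad
\omega_s=2\omega-\ddc\varphi_s.
\end{align*}
A dot denotes the derivative with respect to the parameter. We have $\varphi_0=0$
and $\dot\varphi_s\geq0$. Since
$\|\z\|^2-\varphi_s=\log\|\Sigma_s^{1/2}F\|^2$, we also have
\begin{align}
\omega-\ddc\varphi_s\geq0,\qquad\omega_s\geq\omega.
\label{eq:positive}
\end{align}
The range of $I-\Sigma_s$ lies in the span of the vectors $F(\x^{(i)})$, so
$1-\ee^{-\varphi_s}$ is a finite linear combination of the functions
$\exp(-\|\z\|^2+\z^T\x^{(i)}+\bar{\z}^T\x^{(j)})$. Together with
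$\ee^{-\varphi_s}\geq\ee^{-\Lambda_N}$, this shows that $s\mapsto\varphi_s$ is a
continuous, piecewise smooth curve of Schwartz functions. This justifies the
integrations by parts and the differentiations under the integral below.

The first lemma bounds a volume in space and time by the information gain. It
adapts to $\Cx^d$ the convexity argument by which balanced embeddings of compact
projective manifolds minimize an energy
\citep{Zhang1996,Phong2003,Donaldson2005}. Identity \eqref{eq:balanced} plays the
role of the balancing condition.

\begin{lemma}
\label{lem:energy}
It holds that
$\int_0^N\int_{\Cx^d}\dot\varphi_s\,\omega_s^d\,\dd s\leq2^{d+2}d!\,\Gamma_N$.
\end{lemma}
\begin{proof}
For a real Schwartz function $g$, define the Monge--Amp\`ere energy
\begin{align*}
\En(g)=\sum_{j=0}^d\binom{d}{j}\frac{(-1)^j}{j+1}
\int g\,(\ddc g)^j\wedge\omega^{d-j}.
\end{align*}
Integration by parts shows that
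$\int g_0\,\ddc g_1\wedge\cdots\wedge\ddc g_j\wedge\omega^{d-j}$ is symmetric in
$g_0,\ldots,g_j$. Along any smooth curve of Schwartz functions, we therefore have
\begin{align}
\frac{\dd}{\dd u}\En(g_u)=\int\dot g_u\,(\omega-\ddc g_u)^d.
\label{eq:variation}
\end{align}
Applied to the curve $\varphi_s/2$, this shows that the integral in the lemma
equals $2^{d+1}\En(\varphi_N/2)$. Applied to $u\varphi_N$, $u\in[0,1]$, it shows
that $\En(\varphi_N/2)\leq\En(\varphi_N)$, because $\varphi_N\geq0$ and
$\omega-u\,\ddc\varphi_N\geq0$ by \eqref{eq:positive}. It remains to prove
$\En(\varphi_N)\leq2\,d!\,\Gamma_N$.

To this end, we connect $0$ and $\varphi_N$ by the curve
$g_u=-\log\langle\Sigma_N^u\phi,\phi\rangle$, $u\in[0,1]$. It is a smooth curve of
Schwartz functions for the same reason as above. Let $\Omega_u=\omega-\ddc g_u$.
Differentiating \eqref{eq:variation} and integrating by parts yields
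\begin{align*}
\frac{\dd^2}{\dd u^2}\En(g_u)=\int\Theta_u,\qquad
\Theta_u=\ddot g_u\,\Omega_u^d
+d\,\frac{\ii}{2\pi}\partial\dot g_u\wedge\bar\partial\dot g_u\wedge\Omega_u^{d-1}.
\end{align*}
The function
$U(\z,\zeta)=\log\|\Sigma_N^\zeta F(\z)\|^2=\|\z\|^2-g_{\zeta+\bar\zeta}(\z)$
satisfies $\ddc U\geq0$ on $\Cx^{d+1}$. With $u=\zeta+\bar\zeta$, we have
\begin{gather*}
\ddc U=\Omega_u-\frac{\ii}{2\pi}\big(\ddot g_u\,\dd\zeta\wedge\dd\bar\zeta
+\partial\dot g_u\wedge\dd\bar\zeta+\dd\zeta\wedge\bar\partial\dot g_u\big),\\
0\leq(\ddc U)^{d+1}=-(d+1)\frac{\ii}{2\pi}\dd\zeta\wedge\dd\bar\zeta\wedge\Theta_u.
\end{gather*}
Hence, $\Theta_u\leq0$ and $u\mapsto\En(g_u)$ is concave. Since $g_0=0$ and
$g_1=\varphi_N$, it follows from \eqref{eq:variation}, \eqref{eq:balanced} and
\eqref{eq:operators} that
\begin{align*}
\En(\varphi_N)\leq\int\dot g_0\,\omega^d
=\int\langle(-\log\Sigma_N)\phi,\phi\rangle\,\omega^d
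=d!\,\tr(-\log\Sigma_N)=2\,d!\,\Gamma_N.
\end{align*}
\end{proof}

The second lemma is a form of Lelong's lower bound for the volume of an analytic
set in a ball \citep[Chapter~III]{Demailly2012}. We include the classical argument.

\begin{lemma}
\label{lem:lelong}
Let $G$ be a holomorphic map without zeros from $\Cx^d$ into a Hilbert space, let
$\x\in\Cx^d$, and suppose that
\begin{align*}
R(\z)=\frac{|\langle G(\z),G(\x)\rangle|^2}{\|G(\z)\|^2\|G(\x)\|^2}
\leq\ee^{-\|\z-\x\|^2}\qquad\forall\z\in\Cx^d.
\end{align*}
Then, $\int_{\{R>\ee^{-y}\}}(\ddc\log\|G\|^2)^d\geq(1-\ee^{-y})^d$ for all $y>0$.
\end{lemma}
\begin{proof}
We may assume $\|G(\x)\|=1$. On $\{R>0\}$, the map
$H=G/\langle G,G(\x)\rangle-G(\x)$ is holomorphic and orthogonal to $G(\x)$, and
$H(\x)=0$. The function $q=\|H\|^2$ satisfies
\begin{align*}
q=1/R-1\geq\|\z-\x\|^2,\qquad\ddc\log\|G\|^2=\ddc\log(1+q),
\end{align*}
and its sublevel sets $\{q\leq b\}$ are compact. Let
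$J(b)=\int_{\{q<b\}}(\ddc q)^d$. On a regular level set $\{q=b\}$, the form
$\dd q$ vanishes, so that
$\dd^ch(q)\wedge(\ddc h(q))^{d-1}=h'(b)^d\,\dd^cq\wedge(\ddc q)^{d-1}$ for every
smooth function $h$. For regular values $0<a<b$, Stokes' theorem thus gives
\begin{align*}
\int_{\{q<b\}}(\ddc\log(1+q))^d=\frac{J(b)}{(1+b)^d},\qquad
\frac{J(b)}{b^d}-\frac{J(a)}{a^d}=\int_{\{a<q<b\}}(\ddc\log q)^d\geq0.
\end{align*}
Near $\x$, we have $q(\z)=\|H'(\x)(\z-\x)\|^2+\Ord(\|\z-\x\|^3)$. Because of
$q\geq\|\z-\x\|^2$, this Hermitian form is positive definite and $\{q<a\}$ lies in
the ball of radius $\sqrt a$ around $\x$. In complex affine coordinates $\bm{w}$
in which the form equals $\|\bm{w}\|^2$, the functions $q(\sqrt a\bm{w})/a$
converge to $\|\bm{w}\|^2$ in $C^2$ on bounded sets as $a\to0$. Therefore,
$J(a)/a^d\to\int_{\{\|\bm{w}\|<1\}}(\ddc\|\bm{w}\|^2)^d=1$, and $J(b)\geq b^d$.
This proves the claim when $b=\ee^y-1$ is a regular value. Sard's theorem and
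monotonicity in $y$ extend it to all $y>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:packse}]
Consider $M$ pairs in $\X\times[N]$ with pairwise distances $D>\epsilon$, and let
$\eta=\epsilon^2/4\leq1/4$. For one such pair $\pp=(\x,t)$ and $s\in[0,t]$, define
\begin{align*}
R_s(\z)=\ee^{-\|\z-\x\|^2}\big|r\big((\z,s),\pp\big)\big|^2,\qquad
\psi_s=(\eta+\log R_s)_+\in[0,\eta].
\end{align*}
If $\psi_s(\z)>0$, then $\|\z-\x\|<1/2$ and
$D((\z,s),\pp)^2<1-\ee^{-\eta}<\epsilon^2/4$. Consequently, the sets
\begin{align*}
\mathbb{S}_\pp=\{(\z,s):~0\leq s\leq t,~\psi_s(\z)>0\}
\end{align*}
are pairwise disjoint. They lie in $\X^+\times[0,N]$, where $\X^+$ is the open
$1/2$-neighborhood of $\X$ in $\Cx^d$. The Lebesgue measure of $\X^+$ is at most
$V$. We estimate $I_\pp(s)=\int\psi_s^3\,\omega_s^d$ from below at $s=t$ and then
bound its growth.

For $s=t$, Lemma~\ref{lem:lelong} applies with $G=F\otimes\Sigma_t^{1/2}F$, since
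then $R=R_t$ and $\ddc\log\|G\|^2=\omega_t$. The layer cake formula and
$1-\ee^{-y}\geq y\ee^{-y/2}$ give
\begin{align}
I_\pp(t)\geq\int_0^\eta3(\eta-y)^2(1-\ee^{-y})^d\,\dd y
\geq\ee^{-d/8}\frac{6\,d!}{(d+3)!}\,\eta^{d+3}.
\label{eq:Ilow}
\end{align}
For $s\leq t$, we have
\begin{align*}
\log R_s(\z)=\log\big|\ee^{\z^T\x}\langle\Sigma_tF(\z),F(\x)\rangle\big|^2
-2\|\z\|^2+\varphi_s(\z)-2\|\x\|^2+\varphi_t(\x).
\end{align*}
The first term is pluriharmonic on $\{R_s>0\}$ and does not depend on $s$. On this
set, we thus have $\ddc\log R_s=-\omega_s$ and
$\frac{\partial}{\partial s}\log R_s=\dot\varphi_s$. The function $\psi_s^3$ is of
class $C^2$ with compact support, and
\begin{align*}
\ddc\psi_s^3=6\psi_s\frac{\ii}{2\pi}\partial\psi_s\wedge\bar\partial\psi_s
-3\psi_s^2\,\omega_s\geq-3\psi_s^2\,\omega_s.
\end{align*}
For non-integer $s$, differentiation and integration by parts therefore yield
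\begin{align}
\dot I_\pp(s)=3\int\psi_s^2\dot\varphi_s\,\omega_s^d
-d\int\dot\varphi_s\,\ddc\psi_s^3\wedge\omega_s^{d-1}
\leq3(d+1)\eta^2\int_{\{\psi_s>0\}}\dot\varphi_s\,\omega_s^d.
\label{eq:Igrowth}
\end{align}
We integrate \eqref{eq:Igrowth} over $[0,t]$ and sum over the pairs $\pp$. The
disjointness of the sets $\mathbb{S}_\pp$, \eqref{eq:Ilow} and
Lemma~\ref{lem:energy} imply
\begin{align*}
M\ee^{-d/8}\frac{6\,d!}{(d+3)!}\,\eta^{d+3}
&\leq\eta^3\int_{\X^+}(2\omega)^d+3(d+1)\eta^2\,2^{d+2}d!\,\Gamma_N\\
&\leq12(d+1)2^dd!\,\eta^2(V+\Gamma_N).
\end{align*}
Hence, $M\leq8(d+1)(d+3)!\,(8\ee^{1/8})^d(V+\Gamma_N)\epsilon^{-2d-2}$, and
\eqref{eq:packall} follows from $8\ee^{1/8}<10$.

For \eqref{eq:packone}, let all pairs have the time $N$. The sets
$\{R_N>\ee^{-\eta}\}$ are disjoint subsets of $\X^+$, so Lemma~\ref{lem:lelong}
gives $M(1-\ee^{-\eta})^d\leq\int_{\X^+}\omega_N^d$. Let
$\chi(\z)=\ee^{-a\|\z\|^2}$ with $a\in(0,1]$. Then, $\chi\geq c$ on $\X^+$ and
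$\ddc\chi\geq-a\omega\geq-a\omega_s$, so that
\begin{align*}
\frac{\dd}{\dd s}\int\chi\,\omega_s^d
=-d\int\dot\varphi_s\,\ddc\chi\wedge\omega_s^{d-1}
\leq a\,d\int\dot\varphi_s\,\omega_s^d.
\end{align*}
Since $\int\chi\,(2\omega)^d=2^dd!\,a^{-d}$, Lemma~\ref{lem:energy} yields
$\int_{\X^+}\omega_N^d\leq C(a^{-d}+a\Gamma_N)$. The choice
$a=(1+\Gamma_N)^{-1/(d+1)}$ completes the proof.
\end{proof}

\subsection{Mat\'ern and Lipschitz Kernels}
Here, $\Hs$ is the real RKHS and $\phi(\x)=k(\cdot,\x)$. The next lemma groups the
times by the value of a determinant, a device known from rarely switching bandit
algorithms \citep{Abbasi2011}.

\begin{lemma}
\label{lem:local}
Let $\epsilon\in(0,1)$. Suppose that $\X$ is a union of $n$ sets, and that for each
of them there is a subspace $\mathcal{V}\subset\Hs$ of dimension at most $p$ with
$\mathrm{dist}(\phi(\x),\mathcal{V})\leq\epsilon\sigma_N(\x)$ for all $\x$ in the
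set. Then,
\begin{align*}
M(6\epsilon,[N])\leq n\big(1+p\Lambda_N/\epsilon^2\big)(3/\epsilon)^p.
\end{align*}
\end{lemma}
\begin{proof}
Fix one of the sets, a point $\x$ in it and $t\in[N]$. Let $v$ be the orthogonal
projection of $\phi(\x)$ onto $\mathcal{V}$. Since
$\|\Sigma_t^{1/2}(\phi(\x)-v)\|\leq\epsilon\sigma_N(\x)\leq\epsilon\sigma_t(\x)$,
we have $v\neq0$ and $D((\phi(\x),t),(v,t))\leq\epsilon$ by \eqref{eq:sine}.

Let $S_t$ be the compression of $\Sigma_t$ to $\mathcal{V}$. By
\eqref{eq:operators}, $-\log\det S_t\in[0,p\Lambda_N]$. Grouping the times by the
value of $\lfloor-\epsilon^{-2}\log\det S_t\rfloor$ gives at most
$1+p\Lambda_N/\epsilon^2$ groups. Let $s$ be the first time in the group of $t$.
The eigenvalues of $S_s^{-1/2}S_tS_s^{-1/2}$ are at most $1$, and their product is
at least $\ee^{-\epsilon^2}$. Thus, $S_t\succeq\ee^{-\epsilon^2}S_s$ and
$D((v,t),(v,s))^2=1-\langle S_tv,v\rangle/\langle S_sv,v\rangle\leq\epsilon^2$.

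Finally, the unit sphere of the norm $\|S_s^{1/2}\cdot\|$ on $\mathcal{V}$ has an
$\epsilon$-net with at most $(3/\epsilon)^p$ elements. By \eqref{eq:sine}, one of
them, say $w$, satisfies $D((v,s),(w,s))\leq\epsilon$. We have covered
$\X\times[N]$ by the stated number of balls with radius $3\epsilon$, and each ball
contains at most one element of a $6\epsilon$-packing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:packgen}]
It suffices to bound $M(6\epsilon,[N])$ for $\epsilon\leq1/6$. If the kernel has
the Lipschitz constant $L_k$, then $\|\phi(\x)-\phi(\z)\|^2\leq2L_k\|\x-\z\|$.
Cover $\X$ by $n\leq C(N+1)^d\epsilon^{-2d}$ balls with centers $\z\in\X$ and radius
$\epsilon^2\underline{k}\ee^{-\Lambda_N}/(2L_k)$. Lemma~\ref{lem:local} with
$\mathcal{V}=\mathrm{span}\{\phi(\z)\}$ gives \eqref{eq:packlip}.

For a Mat\'ern kernel, we adapt the radii to the local number of inputs, similarly
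to \citet{Janz2020}. Take $\Hs$ to be the RKHS on $\R^d$, which is the Sobolev space
$H^{\nu+d/2}(\R^d)$ with an equivalent norm
\citep[Corollary~10.13]{Wendland2005}. Fix a smooth function $b:\R^d\to[0,1]$ that
equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For
$h\in(0,1]$ and points $\z_i$ with pairwise distances larger than $4h$, we have
\begin{align}
\Big\|\sum_ia_i\,b\big((\cdot-\z_i)/h\big)\Big\|_{\Hs}^2\leq Ch^{-2\nu}\sum_ia_i^2.
\label{eq:bumps}
\end{align}
Indeed, $(1+\|\bm{\xi}\|^2)^{\nu+d/2}\leq h^{-2\nu-d}(1+h^2\|\bm{\xi}\|^2)^\ell$
for $\ell=\lceil\nu+d/2\rceil$. The weight $(1+h^2\|\bm{\xi}\|^2)^\ell$ defines a
squared norm that involves only derivatives of integer order. It is therefore
additive over disjoint supports, and it equals $Ch^d$ on each translate of
$b(\cdot/h)$.

Let $h_j=2^{-j}$ for $j\geq0$. Call $\x\in\X$ \emph{$j$-heavy} if more than
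$h_j^{-2\nu}$ of the first $N$ inputs, counted with multiplicity, lie within
distance $h_j$ of $\x$. Consider $n'$ such points with pairwise distances larger
than $4h_j$. The corresponding functions $g$ in \eqref{eq:bumps} form an
$n'$-dimensional space, on which
\begin{align*}
\langle(\Sigma_N^{-1}-I)g,g\rangle=\sn^{-2}\sum_{i=1}^Ng(\x^{(i)})^2
\geq\sn^{-2}h_j^{-2\nu}\sum_ia_i^2\geq c\|g\|_{\Hs}^2.
\end{align*}
The min-max principle gives $2\Gamma_N\geq n'\log(1+c)$. Hence, the $j$-heavy
points can be covered by at most $C\Gamma_N$ balls of radius $4h_j$.

Let $\X_j$ be the set of all $\x\in\X$ for which $j$ is the smallest index such
that $\x$ is not $j$-heavy. These sets partition $\X$, and at most $C\log(N+2)$ of
them are non-empty. For $j\geq1$, the points of $\X_j$ are $(j-1)$-heavy, and
$\X_0$ is bounded. Thus, each $\X_j$ is covered by $C(1+\Gamma_N)$ balls of radius
$8h_j$. For $\x\in\X_j$ and $g=b(2(\cdot-\x)/h_j)$, the Cauchy--Schwarz inequality
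and \eqref{eq:bumps} give
\begin{align}
\sigma_N^2(\x)\geq\frac{\langle g,\phi(\x)\rangle^2}{\langle\Sigma_N^{-1}g,g\rangle}
=\frac{1}{\|g\|_{\Hs}^2+\sn^{-2}\sum_ig(\x^{(i)})^2}\geq c\,h_j^{2\nu}.
\label{eq:varlow}
\end{align}

It remains to approximate the features on a ball with center $\z$ and radius
$\rho$. Let $S(\cdot)$ be the spectral density. The map
$\phi(\x)\mapsto\ee^{\ii\bm{\xi}^T\x}$ identifies $\Hs$ isometrically with the
functions $g\in L^2(S(\bm{\xi})\dd\bm{\xi})$ that satisfy
$g(-\bm{\xi})=\overline{g(\bm{\xi})}$. Let $\mathcal{V}$ be the real span of the
$p=\binom{\lfloor\nu\rfloor+d}{d}$ functions
$\ee^{\ii\bm{\xi}^T\z}(\ii\bm{\xi})^{\bm{\alpha}}\mathbf{1}\{\rho\|\bm{\xi}\|\leq1\}$
with $|\bm{\alpha}|\leq\lfloor\nu\rfloor$. Taylor's formula for
$\ee^{\ii\bm{\xi}^T(\x-\z)}$ shows that, for $\|\x-\z\|\leq\rho$,
\begin{align*}
\mathrm{dist}(\phi(\x),\mathcal{V})^2
\leq C\int\min\{1,\rho\|\bm{\xi}\|\}^{2\lfloor\nu\rfloor+2}
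\|\bm{\xi}\|^{-2\nu-d}\,\dd\bm{\xi}\leq C\rho^{2\nu}.
\end{align*}
In view of \eqref{eq:varlow}, the hypothesis of Lemma~\ref{lem:local} holds on the
intersection of $\X_j$ with any ball of radius $c\epsilon^{1/\nu}h_j$. In total,
$n\leq C(1+\Gamma_N)\log(N+2)\epsilon^{-d/\nu}$ such sets cover $\X$. Since
$\Lambda_N\leq C\log(N+2)$, the lemma yields \eqref{eq:packmat}.
\end{proof}

\section{Proofs for the Time-Uniform Error Bound}
We use the one-step updates
\begin{align}
\mu_t(\z)-\mu_{t-1}(\z)&=\frac{k_{t-1}(\z,\x^{(t)})\big(y^{(t)}-\mu_{t-1}(\x^{(t)})\big)}
{\sn^2+\sigma_{t-1}^2(\x^{(t)})},\nonumber\\
\sigma_{t-1}^2(\z)-\sigma_t^2(\z)&=\frac{k_{t-1}(\z,\x^{(t)})^2}
{\sn^2+\sigma_{t-1}^2(\x^{(t)})}.
\label{eq:update}
\end{align}
They show that, given $\F_{t-1}$, the increment $\mu_t(\z)-\mu_{t-1}(\z)$ is a
centered Gaussian variable with variance $\sigma_{t-1}^2(\z)-\sigma_t^2(\z)$.

\subsection{Error Bound}
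\begin{proof}[Proof of Theorem~\ref{th:chain}]
We use chaining \citep{Dudley1967} along nets that are built online, so that each
net point is selected at a stopping time.

\emph{Nets.} Fix a sequence that enumerates a dense subset $\X'$ of $\X$. For each
level $j\geq1$, run through the times $t\in\T$ in increasing order and, for each
$t$, through the points $\z\in\X'$. Accept $(\z,t)$ if its distance $D$ from all
previously accepted pairs of this level exceeds $2^{-j}$. Up to a time $N\in\T$,
at most $B_N2^{mj}$ pairs are accepted. The decisions at time $t$ depend only on the
first $t$ inputs. Hence, the event that $(\z,t)$ is the $i$-th accepted pair of
level $j$ belongs to $\F_t$.

\emph{Links.} For $\qq=(\x,t)\in\X'\times\T$, let $\pi_j(\qq)=(\z,s)$ be the first
accepted pair of level $j$ within distance $2^{-j}$ of $\qq$. It exists, satisfies
$s\leq t$, and is $\F_t$-measurable. With $r=r(\qq,\pi_j(\qq))$, we have
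\begin{align}
W(\qq)&=rW(\pi_j(\qq))+\Delta_j(\qq)-r\,\frac{\mu_t(\z)-\mu_s(\z)}{\sigma_s(\z)},
\label{eq:link}\\
\Delta_j(\qq)&=\frac{f(\x)-\mu_t(\x)}{\sigma_t(\x)}
-r\,\frac{f(\z)-\mu_t(\z)}{\sigma_s(\z)}.\nonumber
\end{align}
Given $\F_t$, the variable $\Delta_j(\qq)$ is centered Gaussian with variance
\begin{align*}
1-2r^2+r^2\sigma_t^2(\z)/\sigma_s^2(\z)\leq1-r^2\leq4^{-j}.
\end{align*}
In particular, $\sum_jE[\Delta_j(\qq)^2]<\infty$, so almost surely
$\Delta_j(\qq)\to0$ as $j\to\infty$ for all $\qq\in\X'\times\T$. Moreover,
$k_t(\x,\z)^2\leq\sigma_t^2(\x)\sigma_t^2(\z)$ implies
\begin{align}
\sigma_t^2(\z)\geq r^2\sigma_s^2(\z)\geq(1-4^{-j})\sigma_s^2(\z).
\label{eq:fresh}
\end{align}

\emph{The good event.} Let $a_{j,i}=\sqrt{2\log(2^{j+3}i(1+\log i)^2/\delta)}$. If
the $i$-th accepted pair $\pp=(\z,s)$ of level $j$ exists, we require that
\begin{enumerate}
\item[(i)] $|W(\pp)|\leq a_{j,i}$,
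\item[(ii)] $|\Delta_{j-1}(\pp)|\leq2^{-(j-1)}a_{j,i}$, provided that $j\geq2$,
\item[(iii)] $|\mu_t(\z)-\mu_s(\z)|\leq2^{-j}a_{j,i}\sigma_s(\z)$ for all $t\geq s$
with $\sigma_t^2(\z)\geq(1-4^{-j})\sigma_s^2(\z)$.
\end{enumerate}
Split according to the countably many values of $\pp$ and condition on $\F_s$. By
the Gaussian tail bound, (i) and (ii) each fail with probability at most
$\ee^{-a_{j,i}^2/2}$. By \eqref{eq:update}, the process
\begin{align*}
\exp\Big(\lambda\,\frac{\mu_t(\z)-\mu_s(\z)}{\sigma_s(\z)}
-\frac{\lambda^2}{2}\Big(1-\frac{\sigma_t^2(\z)}{\sigma_s^2(\z)}\Big)\Big),
\qquad t\geq s,
\end{align*}
is a positive martingale with initial value $1$. If (iii) fails, it exceeds
$\ee^{a_{j,i}^2/2}$ for one of the values $\lambda=\pm2^ja_{j,i}$. By Ville's
maximal inequality, this has probability at most $2\ee^{-a_{j,i}^2/2}$. The total
failure probability is therefore at most
\begin{align*}
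\sum_{j,i\geq1}4\ee^{-a_{j,i}^2/2}
=\frac{\delta}{2}\sum_{i\geq1}\frac{1}{i(1+\log i)^2}\leq\delta.
\end{align*}

\emph{Chaining.} Assume that all requirements hold, and fix
$\qq=(\x,N)\in\X'\times\T$. Let $i\leq B_N2^{mj}$ and $y=mj\log2$. From
$1+\log i\leq(1+\log B_N)(1+y)$ and $(1+y)^2\leq\frac32\ee^y$, we obtain
\begin{align*}
a_{j,i}\leq\bar a_j=\sqrt{2L_N+2(2m+1)j\log2}.
\end{align*}
For $J>j$, set $\qq_J=\pi_J(\qq)$ and $\qq_l=\pi_l(\qq_{l+1})$ for $l=J-1,\ldots,j$.
All these pairs are accepted no later than time $N$. Thus, \eqref{eq:link},
\eqref{eq:fresh} and (i)--(iii) give $|W(\qq_j)|\leq\bar a_j$ and
\begin{align*}
|W(\qq_{l+1})|\leq|W(\qq_l)|+2^{-l}(\bar a_{l+1}+\bar a_l),\qquad
|W(\qq)|\leq|W(\qq_J)|+|\Delta_J(\qq)|+2^{-J}\bar a_J.
\end{align*}
We let $J\to\infty$ and use
$\bar a_{j+n}\leq\bar a_j\sqrt{1+n/j}\leq\bar a_j(1+n/(2j))$ to conclude that
\begin{align*}
|W(\qq)|\leq\bar a_j+\sum_{l\geq j}2^{-l}(\bar a_l+\bar a_{l+1})
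\leq\bar a_j\big(1+2^{-j}(4+3/j)\big).
\end{align*}
This holds for all $j\geq1$. Choose $j$ with $5L_N\leq2^j<10L_N$. Since
$L_N\geq\log12$, we have $j\geq4$, and hence
$|W(\qq)|\leq(1+1/L_N)\bar a_j\leq\sqrt{\beta_N}$. The bound extends from $\X'$ to
$\X$ because $W(\cdot,N)$ is continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Apply Theorem~\ref{th:chain} with $\T=\{0,1,2,\ldots\}$ and the packing bounds
\eqref{eq:packall}, \eqref{eq:packmat} and \eqref{eq:packlip}, respectively. The
asymptotic forms follow from \eqref{eq:beta} and \eqref{eq:gainlow}.
\end{proof}

\subsection{Asymptotic Behavior}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
We show that the errors at the training inputs are weakly correlated when time is
measured by information. We then apply a truncated second moment argument of the
kind used for Gaussian multiplicative chaos \citep{Berestycki2017}.

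\emph{Correlations.} For $1\leq s\leq t$, define
\begin{align*}
W_t=W(\x^{(t)},t-1),\qquad
w_t=\frac{\sigma_{t-1}^2(\x^{(t)})}{\sn^2+\sigma_{t-1}^2(\x^{(t)})},\qquad
r_{st}=\frac{k_{t-1}(\x^{(s)},\x^{(t)})}{\sigma_{s-1}(\x^{(s)})\sigma_{t-1}(\x^{(t)})}.
\end{align*}
Both $w_t$ and $r_{st}$ are $\F_{t-1}$-measurable. Given $\F_{t-1}$, the pair
$(W_s,W_t)$ is Gaussian with covariance $r_{st}$, and $W_t$ is standard normal. By
\eqref{eq:update},
$w_tr_{st}^2=(\sigma_{t-1}^2(\x^{(s)})-\sigma_t^2(\x^{(s)}))/\sigma_{s-1}^2(\x^{(s)})$.
These terms telescope, so that
\begin{align}
\sum_{t\geq s}w_tr_{st}^2\leq1.
\label{eq:bessel}
\end{align}
The chain rule for the determinant gives
$\Gamma_N=\frac12\sum_{t\leq N}\log(1+\sigma_{t-1}^2(\x^{(t)})/\sn^2)
\leq\kappa\sum_{t\leq N}w_t$ with $\kappa=(1+\bar{k}/\sn^2)/2$.

\emph{Second moment.} Fix $\vartheta\in(0,1)$. For a large number $G$, let
\begin{align*}
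v_t=\min\Big\{G,\sum_{i\leq t}w_i\Big\}-\min\Big\{G,\sum_{i<t}w_i\Big\}\in[0,w_t].
\end{align*}
These weights are $\F_{t-1}$-measurable. By \eqref{eq:gainlow}, they vanish after a
deterministic time and sum to $G$. Set $\lambda=\sqrt{2\vartheta\log G}$ and
$\eta=\lambda^{-3}<1$, and define
\begin{align*}
Y_t=\ee^{\lambda W_t-\lambda^2/2},\qquad
H_t=Y_t\mathbf{1}\{|W_t-\lambda|\leq\sqrt\lambda\},\qquad S=\sum_tv_tH_t.
\end{align*}
Then, $H_t\leq\bar H=\exp(\lambda^2/2+\lambda^{3/2})$. Moreover,
$E[H_t\mid\F_{t-1}]=p_\lambda$, where $p_\lambda$ is the standard normal
probability of $[-\sqrt\lambda,\sqrt\lambda]$. Hence, $E[S]=p_\lambda G$.

We split $S^2\leq2\sum_{s\leq t}v_sv_tH_sH_t$ according to the size of $r_{st}$.
For each $s$, the indices $t\geq s$ with $|r_{st}|>\eta$, which include $t=s$, have
total weight at most $\eta^{-2}$ by \eqref{eq:bessel}. These pairs contribute at
most $2\eta^{-2}\bar H\,E[S]\leq2\eta^{-2}\bar HG$ to $E[S^2]$. For the remaining
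pairs, we use $H_sH_t\leq Y_sY_t$ and the Gaussian identity
\begin{align*}
E[Y_sY_t\mid\F_{t-1}]=\ee^{\lambda^2r_{st}}E[Y_s\mid\F_{t-1}].
\end{align*}
Their contribution is thus at most
$2\ee^{\lambda^2\eta}E[\sum_sY_sv_s\sum_{t>s}v_t]$. The factor
$v_s\sum_{t>s}v_t=v_s(G-\sum_{t\leq s}v_t)$ is $\F_{s-1}$-measurable, and
$E[Y_s\mid\F_{s-1}]=1$. The last bound therefore equals
$2\ee^{\lambda^2\eta}E[\sum_{s<t}v_sv_t]\leq\ee^{\lambda^2\eta}G^2$. By the
Cauchy--Schwarz inequality,
\begin{align}
P(S>0)\geq\frac{E[S]^2}{E[S^2]}
\geq\frac{p_\lambda^2}{\ee^{1/\lambda}+2\lambda^6\ee^{\lambda^{3/2}}G^{\vartheta-1}}
\to1\qquad(G\to\infty).
\label{eq:second}
\end{align}

\emph{Conclusion.} If $S>0$, there is a $t$ with $v_t>0$ and
$W_t\geq\lambda-\sqrt\lambda$. For $N=t-1$, this gives $\Gamma_N\leq\kappa G$ and
$Z_N\geq\lambda-\sqrt\lambda$. By \eqref{eq:second} and Fatou's lemma, this happens
almost surely for infinitely many integers $G$. The corresponding indices $N$ tend
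to infinity, because each $Z_N$ is finite. Since
$(\lambda-\sqrt\lambda)^2/(2\log(\kappa G))\to\vartheta$, the upper limit in
\eqref{eq:lowerall} is at least $\vartheta$. Letting $\vartheta\to1$ along a
sequence proves \eqref{eq:lowerall}.

\emph{Fixed $N$.} For deterministic inputs and $1\leq s,t\leq N$, use instead
\begin{align*}
W_t=W(\x^{(t)},N),\qquad v_t=\sigma_N^2(\x^{(t)})/\sn^2,\qquad
r_{st}=r\big((\x^{(s)},N),(\x^{(t)},N)\big).
\end{align*}
The $W_t$ are jointly Gaussian and standard normal with correlations $r_{st}$. The
weights sum to $G=\tr(\Sigma_N(\Sigma_N^{-1}-I))=\deff_N$, and
\begin{align*}
\sum_tv_tr_{st}^2
=\frac{\langle\Sigma_N(\Sigma_N^{-1}-I)\Sigma_N\phi(\x^{(s)}),\phi(\x^{(s)})\rangle}
{\sigma_N^2(\x^{(s)})}\leq1.
\end{align*}
This replaces \eqref{eq:bessel}. With $E[H_t]=p_\lambda$ and
$E[Y_sY_t]=\ee^{\lambda^2r_{st}}$, the same splitting of $S^2$ gives
\eqref{eq:second}. Hence, $P(Z_N\geq\lambda-\sqrt\lambda)\to1$. As
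$\vartheta<1$ is arbitrary, \eqref{eq:lowerone} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lil}]
The lower bounds follow from \eqref{eq:lowerall}. For every $\delta$,
Corollary~\ref{cor:bounds} shows that $Z_N^2\leq\beta_N$ for all $N$ with
probability at least $1-\delta$. For the squared exponential kernel,
$\beta_N\sim2\log\Gamma_N$. For Mat\'ern kernels,
$\beta_N\sim2\log\Gamma_N+4\log\log N$, and $\log\log N\leq\log\Gamma_N+C$ for
large $N$ by \eqref{eq:gainlow}. These asymptotics do not depend on $\delta$, so
the upper bounds hold almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
For the upper bounds on $\beta_N^*$, apply Theorem~\ref{th:chain} with $\T=\{N\}$.
By \eqref{eq:packone} and \eqref{eq:gainse}, we may take $B_N=C(\log N)^d$ for the
squared exponential kernel. By \eqref{eq:packmat} and \eqref{eq:gainmat}, we may
take $B_N=CN^{d/(2\nu+d)}\log^2N$ for Mat\'ern kernels. The matching lower bounds
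follow from \eqref{eq:lowerone} for inputs that maximize $\deff_N$. The almost sure
inequalities follow from Corollary~\ref{cor:bounds}, \eqref{eq:gainse} and
\eqref{eq:gainmat} by letting $\delta\to0$. Under maximum variance sampling,
$\log\Gamma_N\sim(d+1)\log\log N$ and $\log\Gamma_N\sim\frac{d}{2\nu+d}\log N$,
respectively, so \eqref{eq:lowerall} gives equality.
\end{proof}

\section{Stability Proof for Tracking Control}
\begin{proof}[Proof of Corollary~\ref{cor:control}]
Consider the event in \eqref{eq:bound} for $\T=\{0,1,2,\ldots\}$. By hypothesis,
the initial state is an interior point of $\X$. As long as the state has not left
$\X$, the variation of constants formula for \eqref{eq:loop} yields
$\|\bm{e}(t)\|\leq\bar{e}(t)$. If the state reached the boundary of $\X$ for the
first time at some $t$, this inequality would place it in the interior, which is a
contradiction. Hence, the bound holds for all times. For the squared exponential
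kernel, $\beta_N\in\Ord(\log\log N)$ by \eqref{eq:gainse}. Under the stated
condition, $\sqrt{\beta_{N(s)}}\max_{\x}\sigma_{N(s)}(\x)$ is therefore bounded and
tends to $0$. Since $\|\ee^{\bm{A}t}\|$ decays exponentially, dominated convergence
gives $\bar{e}(t)\to0$.
\end{proof}

\end{document}
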